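# On Self-Penalization Without a Ridge in High-Dimensional Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the global minimizers of the kernel feature selection problem

$$\min_{\beta\ge 0,\,f}\ \widehat{\mathbb E}\big[(Y-f(\beta^{1/q}\odot X))^2\big]+\lambda\|f\|_{\mathcal H_q}^2$$

when the labels are noisy, the features are independent signs, and the dimension $p$ lies between $n^{1+a_0}$ and $\exp(n^{1/4})$. This objective is known to produce exact zeros in $\beta$ when the ridge $\lambda$ is large enough. We show that no ridge is needed. At $\lambda=0$ the model has no tuning parameter and interpolates every label, yet all but $np^{o(1)}$ of its weights are exactly zero. It consistently estimates every bounded function of up to $(1-\eta)\log(n/\log p)/\log\log n$ features, and this threshold is sharp. We also identify the mechanism: to leading order the RKHS penalty equals $e\|w\|_1^2$, where $w$ is the linear part of the fit. The results extend along the ridge path up to $\lambda\asymp\sqrt{\log p/n}$, the scale at which exact support recovery begins.

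## 1 Introduction

A regression problem with $p$ features and $n\ll p$ noisy observations calls for a method that favors few features. The Lasso expresses this preference through a tuned $\ell_1$ penalty. Kernel feature selection instead gives each feature an unpenalized weight $\beta_j$ and solves

$$\min_{\beta\ge0,\,f}\ \frac1n\sum_{i=1}^n\big(Y_i-f(\beta^{1/q}\odot X_i)\big)^2+\lambda\|f\|_{\mathcal H_q}^2. \tag{1}$$

Here $\mathcal H_q$ is the reproducing kernel Hilbert space (RKHS) of the kernel $\exp(-\|x-x'\|_q^q)$, with $q\in\{1,2\}$.

Jordan, Liu and Ruan (2021) discovered that gradient flow on (1) sets the weights of noise variables exactly to zero, and called this *self-penalization*. Their theorem for (1) keeps $p$ fixed and needs $n\lambda^8\to\infty$. Their lower bound on the gradient that removes a noise variable is proportional to $\lambda$. This leaves a basic question open. Does the model favor sparsity by itself, or does it only pass on an explicit penalty that was chosen large enough?

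The direct test is to remove the ridge. As $\lambda\downarrow0$, problem (1) becomes

$$\min_{\beta\ge0,\,f}\ \|f\|_{\mathcal H_q}^2\quad\text{subject to}\quad f(\beta^{1/q}\odot X_i)=Y_i\ \text{ for all } i. \tag{2}$$

We refer to (2) as the case $\lambda=0$. It fits all of the noise, and it has $p\gg n$ nonlinear parameters with which to do so. We prove that its solutions are nevertheless exactly sparse and consistent.

The following table summarizes the results for a fixed regression function of the features in a set $S$, with $p=n^{\alpha}$ and $\alpha>1$.

| Ridge | Nonzero weights | Consistent |
|---|---|---|
| $0\le\lambda\le 1/n$ | $n^{1+o(1)}$ | yes |
| $1/n\le\lambda\ll\sqrt{\log p/n}$ | $\lambda^{-1}n^{o(1)}$ | yes |
| $C\sqrt{\log p/n}\le\lambda\ll1$ | exactly those in $S$ | yes |

Learning the weights is essential. If they are chosen without the labels, the fit lies in an $n$-dimensional space that does not depend on the signal. Such a space is nearly orthogonal to most of the $p$ coordinate functions.

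A simple example suggests the mechanism. Let $q=1$, let $x\in\{\pm1\}^p$, and suppose the weights are all small with sum $b$. The squared norm needed to represent the linear function $\langle w,x\rangle$ is then about

$$e^{b}\sum_j w_j^2/\beta_j\ \ge\ \frac{e^b}{b}\|w\|_1^2\ \ge\ e\|w\|_1^2,$$

with equality at $\beta_j=|w_j|/\|w\|_1$. So the kernel contains an $\ell_1$ penalty. Three things remain to be shown. Among the $2^p$ monomials available to the model, the linear ones must be the cheapest way to fit noise. A nonlinear signal must survive, although it accounts for a vanishing fraction of the norm. And the unused weights must be exactly zero.

Section 2 gives the setting and Section 3 the main results. Section 4 bounds the cost of fitting noise, and Section 5 derives the structure of the minimizers. Section 6 draws the statistical consequences, and Section 7 discusses related work. Appendix A proves five probabilistic lemmas.

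### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $\chi_T(x)$ | the monomial $\prod_{j\in T}x_j$, for $T\subseteq[p]$ |
| $f_T$ | the coefficient of $\chi_T$ in $f:\{\pm1\}^p\to\mathbb R$; a subscript $j$ abbreviates $\{j\}$ |
| $N(f)$ | $\sum_T(1+\lvert T\rvert)\lvert f_T\rvert$ |
| $\mathbf f,\ \boldsymbol\chi_T$ | the vectors in $\mathbb R^n$ of values on the sample |
| $\mathbf X,\ \mathbf x_j$ | the $n\times p$ design matrix and its $j$th column |
| $\lVert\cdot\rVert$ | the Euclidean norm |
| $\lVert\cdot\rVert_{L^r}$ | the $L^r$ norm under the uniform law on the cube |

"With high probability" (w.h.p.) means with probability tending to one. Unless stated otherwise, the constants $c,C>0$ depend only on $a_0$ and the noise law. Auxiliary parameters such as $\delta,\eta,\gamma$ are fixed before $n\to\infty$. Terms $o(1)$ are uniform over minimizers on an event of high probability.

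## 2 Problem Setup

The data are $n$ independent copies of $(X,Y)$, where $Y=f^*(X)+\varepsilon$. We also write $y$ and $\varepsilon$ for the vectors of labels and noise. The dimension $p$, the ridge $\lambda\in[0,1]$ and the signal $f^*$ may depend on $n$.

**Assumption 1.**

1. $X$ is uniform on $\{\pm1\}^p$, and $n^{1+a_0}\le p\le\exp(n^{1/4})$ for a fixed $a_0>0$.
2. The noise is independent of $X$. Its law is fixed, sub-Gaussian and atomless, with mean zero and variance $\sigma^2$.

Put $\theta_j=\frac12(1-e^{-2^q\beta_j})$, so that $\theta$ and $\beta$ have the same support. On the cube the weighted kernel is

$$K_\theta(x,x')=\prod_j(1-\theta_j+\theta_jx_jx_j')=\sum_T\mu_T\chi_T(x)\chi_T(x'),\qquad \mu_T=\prod_{j\in T}\theta_j\prod_{j\notin T}(1-\theta_j).$$

Thus $\mu$ is the law of a random set containing each $j$ independently with probability $\theta_j$. We also write $K_\theta$ for the $n\times n$ kernel matrix.

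From now on $f$ denotes the prediction function on the cube. The least squared $\mathcal H_q$ norm that represents it is

$$\|f\|_\theta^2=\sum_Tf_T^2/\mu_T\qquad(0/0=0).$$

By Cauchy–Schwarz,

$$\sup_x|f(x)|\le N(f)\le(2+\|\theta\|_1)\|f\|_\theta. \tag{3}$$

We allow $\beta_j=\infty$, so $\theta$ ranges over the compact set $[0,\frac12]^p$. By lower semicontinuity, minimizers exist whenever the $X_i$ are distinct, which holds w.h.p. We write $(\hat\theta,\hat f)$ for any global minimizer of (1), or of (2) when $\lambda=0$.

The results involve the following scales:

$$\kappa=n\lambda,\qquad k=\frac n{1+\kappa},\qquad L=2\log\frac pk,\qquad \tau=\frac L{L+e\kappa},\qquad R=\tau\sigma\sqrt{\frac nL}. \tag{4}$$

Note that $L\asymp\log p$. It will turn out that $k$ is roughly the number of active features, $\tau$ is the fraction of the noise that is fitted, and $R$ is the $\ell_1$ norm spent on fitting it.

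**Assumption 2.** There is a sequence $\theta^*$ with $\|\theta^*\|_1\to0$ and $1+\|f^*\|_{\theta^*}=o(R)$.

**Remark.** The condition $R\to\infty$ is equivalent to $\lambda=o(\sqrt{\log p/n})$. In that range Assumption 2 holds for every bounded function of a bounded number of features: give those features a weight that tends to zero slowly. No main effects or hierarchy are required.

At $\lambda=0$ it also holds for polynomials of fixed degree $D$ in $s$ features with $\|f^*\|_{L^2}\le1$, provided $s^D\log p=o(n)$. Indeed, weights $b/s$ give $\|f^*\|_{\theta^*}^2\le C(s/b)^D$. For $D=1$ this is the usual condition for sparse linear regression.

## 3 Main Results

The first theorem identifies the penalty that the model imposes on itself.

**Theorem 1A (The induced penalty).** *Under Assumptions 1 and 2, w.h.p. every minimizer satisfies $\|\hat\theta\|_1=1+o(1)$, $\|\hat\theta\|_\infty=o(1)$, and*

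$$\sum_j|\hat f_j|=(1+o(1))R,\qquad\sum_{|T|\ne1}|\hat f_T|=o(R),\qquad\|\hat f\|_{\hat\theta}^2=(e+o(1))R^2.$$

In the original parameters, $\|\hat\beta\|_1\to2^{1-q}$ whatever the signal, the noise level and the ridge. The model therefore chooses its own $\ell_1$ budget. Since $\|\hat\beta\|_\infty\to0$, a fixed box constraint on $\beta$ would change nothing. At $\lambda=0$ the optimal value is asymptotic to $en\sigma^2/(2\log(p/n))$.

**Theorem 1B (Consistency).** *Under Assumptions 1 and 2, for each $r\in[1,2)$, w.h.p. every minimizer satisfies*

$$\|\hat f-f^*\|_{L^r}=o(1).$$

If $|f^*|\le1$, it follows that $\hat f$ truncated to $[-1,1]$ has vanishing excess squared risk.

**Theorem 1C (Exact sparsity).** *Under Assumptions 1 and 2, for each $\eta>0$, w.h.p. every minimizer satisfies*

$$\frac{cn}{\log p+n\lambda}\ \le\ |\operatorname{supp}\hat\beta|\ \le\ \frac{n\,p^{\eta}}{1+n\lambda}.$$

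**Remark.** At $\lambda=0$, the proofs of Theorems 1A and 1B apply to every feasible pair whose norm is within a factor $1+o(1)$ of the minimum. We make no claim about computation. The signals covered include sparse parities with noise, which are believed to be hard to learn efficiently.

### 3.1 Proof outline

- We build a competitor that represents $f^*$ exactly and fits a fraction $\tau$ of the noise with a linear function. Its squared norm is at most $(e+o(1))R^2$.
- We show that no choice of weights does better. Large total weight makes the kernel a poor fit to the noise, and so do monomials containing two lightly weighted features. What remains is the probability under $\mu$ of drawing exactly one light feature, which is at most about $1/e$.
- Near-equality forces the fit to spend its norm on the columns most correlated with the noise.
- That correlation is so unlikely that it cancels almost all the entropy of choosing the columns. A change of measure then gives consistency.
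- Finally, we show that the dual variable is close to a multiple of the noise. The first-order conditions in $\theta$ then bound the number of active features.

## 4 The Cost of Fitting Noise

Assumption 1 is in force throughout. In the proofs we take $R=\tau\|\varepsilon\|/\sqrt L$, which changes $R$ by a factor $1+o(1)$.

### 4.1 Properties of the sample

Define the normalized correlations

$$z_T=\frac{\langle\varepsilon,\boldsymbol\chi_T\rangle}{\|\varepsilon\|\sqrt L}.$$

The following lemmas are proved in Appendix A. Only Lemma 3 uses Assumption 2.

**Lemma 1.** *Fix $\delta\in(0,1)$. With high probability:*

1. *$\|\varepsilon\|^2=(1+o(1))n\sigma^2$, $\sum_i\varepsilon_i^4\le Cn$ and $\|\varepsilon\|_\infty^2\le C\log n$.*
2. *$z_T^2\le C(1+|T|)$ for all $T$, and at most $ke^{2\delta L}$ indices $j$ have $|z_j|\ge1-\delta$.*
3. *$(1-\delta)\|\mathbf Xw\|\le\sqrt L\|w\|_1+C_\delta\sqrt n\|w\|$ for all $w\in\mathbb R^p$.*

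The next lemma is the high-dimensional form of self-penalization. It holds uniformly over the weights.

**Lemma 2.** *Fix $b_0\ge1$ and $\eta\in(0,1)$. With high probability, for all $\theta\in[0,\frac12]^p$:*

1. *Both $\sum_T\mu_Tz_T^2$ and $n^{-2}\mathbf 1^\top K_\theta\mathbf 1$ are at most $Ce^{-c\|\theta\|_1}+o(1)$.*
2. *If $\|\theta\|_1\le b_0$ and $A=\{j:\theta_j>\eta\}$, then $\sum_{|T\setminus A|\ge2}\mu_Tz_T^2\le Cb_0\eta$.*

Put $k_0=n/(L+\kappa)$. Under Assumption 2, $k_0\ge c\sqrt{n/\log p}\gg\log p$.

**Lemma 3.** *Fix $D$ and $\eta\in(0,1)$. Under Assumption 2, w.h.p. and uniformly over $|A|\le D$, only $o(k_0)$ indices $j\notin A$ satisfy*

$$\sum_{U\subseteq A}z_{U\cup\{j\}}^2>1+\eta. \tag{5}$$

**Lemma 4.** *With high probability, for all functions $g$ on the cube and all $r\in[1,2)$,*

$$\|g\|_{L^r}\le C_r\big(\|\mathbf g\|+N(g)\sqrt{\log p}\big)/\sqrt n.$$

We combine Lemma 4 with hypercontractivity: a polynomial $P$ of degree at most $D$ satisfies $\|P\|_{L^3}\le2^{D/2}\|P\|_{L^2}$ (O'Donnell, 2014, Theorem 9.21). Let $P$ be the part of $g$ of degree at most $D$. Hölder's inequality applied to $\|P\|_{L^2}^2=\mathbb E[gP]$ gives

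$$\sum_{|T|\le D}g_T^2\le2^D\|g\|_{L^{3/2}}^2. \tag{6}$$

For the last lemma, put $L_0=2\log(p/n)$ and

$$\mathcal C(\delta,\Lambda)=\{\xi\in\mathbb R^n:\|\xi\|_\infty\le\delta,\ \|\xi\|^2\le(1-\delta^2)\Lambda\}.$$

**Lemma 5.** *Fix $\delta\in(0,\frac12)$.*

1. *For $\Lambda$ large enough depending on $\delta$, every closed half-space meeting $\mathcal C(\delta,\Lambda)$ has probability at least $e^{-(1-\delta^2/3)\Lambda/2}$ under the uniform law on $\{\pm1\}^n$.*
2. *With high probability, every $\xi\in\mathcal C(\delta,L_0)$ equals $\mathbf Xw$ for some $w$ with $\|w\|_1=1$ and $\|w\|_\infty\le1/\lfloor\log n\rfloor$.*

### 4.2 The basic inequality

Assumption 2 is in force from here to the end of Section 5. For a minimizer, let $\mu$ be the law associated with $\hat\theta$, and put

$$g=\hat f-f^*,\qquad\Delta=\tau\varepsilon-\mathbf g,\qquad v=\hat f/R,\qquad\langle v,z\rangle=\sum_Tv_Tz_T.$$

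When $\kappa=0$ we have $\Delta=0$, and we read $\|\Delta\|^2/\kappa$ as zero.

**Proposition 1.** *With high probability every minimizer satisfies*

$$\|v\|_{\hat\theta}^2-2e\langle v,z\rangle+e+\frac{\|\Delta\|^2}{\kappa R^2}\le o(1). \tag{7}$$

*Proof.* Fix a small $\delta$. We first find $w$ with $\|w\|_1\le(1+2\delta)R$ and $\|w\|_\infty=o(\|w\|_1)$ such that $\Delta_0=\tau\varepsilon-\mathbf Xw$ satisfies

$$\langle\varepsilon,\Delta_0\rangle=0,\qquad\|\Delta_0\|^2\le o(1)\,\kappa R^2. \tag{8}$$

If $\kappa\le L^2$, then $L=(1+o(1))L_0$. Apply Lemma 5(2) to $\sqrt{(1-\delta^2)L_0}\,\varepsilon/\|\varepsilon\|$ and rescale. This gives such a $w$ with $\Delta_0=0$.

If $\kappa>L^2$, apply Lemma 5(1) with $\Lambda=L$. Given $\varepsilon$, the events $z_j\ge1-\delta$ are independent and have probability at least $(k/p)e^{\delta^2L/6}$. So w.h.p. at least $m=\lceil kL\rceil$ of them occur. Let $w$ be constant on $m$ such indices and zero elsewhere, with $\sum_jw_jz_j=R$. Then $\langle\varepsilon,\Delta_0\rangle=0$. By Lemma 1(3),

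$$\|\Delta_0\|^2\le C(L+n/m)R^2=o(\kappa R^2).$$

Now take $\theta_j=\theta_j^*+|w_j|/\|w\|_1$. Then $\prod_j(1-\theta_j)\to1/e$, so each set $T$ has probability at least $(e^{-1}-o(1))\prod_{j\in T}\theta_j$. It follows that

$$\|\langle w,\cdot\rangle\|_\theta^2\le(e+o(1))\|w\|_1^2,\qquad\|f^*\|_\theta\le C\|f^*\|_{\theta^*}=o(R).$$

Hence the competitor $f^*+\langle w,\cdot\rangle$ has squared norm at most $(e+C\delta)R^2$.

For $\kappa>0$, the objective divided by $\lambda$ is $\|\hat f\|_{\hat\theta}^2+\|(1-\tau)\varepsilon+\Delta\|^2/\kappa$. Expand the square, use $(1-\tau)/\kappa=e\tau/L$, and compare with the competitor. Since $\delta$ is arbitrary, (8) gives

$$\|\hat f\|_{\hat\theta}^2+\frac{2e\tau}L\langle\varepsilon,\Delta\rangle+\frac{\|\Delta\|^2}\kappa\le(e+o(1))R^2.$$

This also holds for $\kappa=0$, where the competitor interpolates. Finally,

$$\frac\tau L\langle\varepsilon,\Delta\rangle=R^2-R\sum_Tg_Tz_T=R^2\big(1-\langle v,z\rangle+o(1)\big),$$

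because $|\sum_Tf_T^*z_T|\le CN(f^*)=o(R)$ by Lemma 1(2) and (3). ∎

Proposition 1 already confines the minimizers. Let $Q=\sum_T\mu_Tz_T^2$. The first two terms of (7) sum to at least $-e^2Q$, so $Q\ge1/e-o(1)$. Lemma 2(1) then gives $\|\hat\theta\|_1\le C$ and $Q\le C$. Returning to (7) and using (3), we obtain

$$\|\hat\theta\|_1\le C,\qquad\|v\|_{\hat\theta}\le C,\qquad\|\Delta\|^2\le C\kappa R^2,\qquad N(g)\le CR. \tag{9}$$

In particular $\|\mathbf g\|^2\le C(L+\kappa)R^2$, and Lemma 4 yields

$$\|g\|_{L^r}^2\le C_rR^2/k_0\le C_r'\,\tau\qquad(1\le r<2). \tag{10}$$

This proves consistency when $\lambda\gg\log p/n$. For smaller $\lambda$ it gives only a bounded error, and the exact constant in (7) becomes essential.

## 5 The Structure of the Minimizers

### 5.1 Near-equality and the induced penalty

**Proposition 2.** *Fix a sufficiently small $\delta>0$. With high probability every minimizer has the following properties.*

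- *(a) $\big|\|\hat\theta\|_1-1\big|+\|\hat\theta\|_\infty\le C\delta$ and $\|\Delta\|^2\le C\delta^2\kappa R^2$.*
- *(b) $\sum_j\hat f_j^2/\mu_j=(e+O(\delta))R^2$ and $\sum_{|T|\ne1}\hat f_T^2/\mu_T\le C\delta^2R^2$.*
- *(c) $g=\langle w,\cdot\rangle+u$, where $\|w\|_1=R$, $|w_j|\le2|g_j|$ and $N(u)\le C\delta R$. Every $j$ with $w_j\ne0$ has $\hat\theta_j>0$ and $\operatorname{sign}(w_j)z_j\ge1-\delta$.*

*Proof.* Let $\eta=\delta^6$ and $A=\{j:\hat\theta_j>\eta\}$. By (9), $|A|\le C/\eta$. Let $b_A$ and $b$ be the sums of $\hat\theta_j$ over $A$ and over its complement. Call $j\notin A$ *regular* if it does not satisfy (5). Define

$$\mathcal R=\{U\cup\{j\}:U\subseteq A,\ j\text{ regular}\},\qquad Q_{\mathcal R}=\sum_{T\in\mathcal R}\mu_Tz_T^2.$$

*Step 1: sets outside $\mathcal R$ contribute little to $\langle v,z\rangle$.* The sets with $|T\setminus A|\ge2$ contribute at most $C\sqrt\eta$ in absolute value, by Cauchy–Schwarz, (9) and Lemma 2(2).

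By Lemma 3, the other sets outside $\mathcal R$ form a family $\mathcal F$ of cardinality $o(k_0)$. They have size at most $D=|A|+1$. By (6) and (10),

$$\sum_{T\in\mathcal F}|v_T|\le C\sqrt{2^D|\mathcal F|/k_0}+N(f^*)/R=o(1).$$

Their $z_T$ are bounded by Lemma 1(2). Hence $|\sum_{T\notin\mathcal R}v_Tz_T|\le C\delta^3$.

*Step 2: completing the square.* Inequality (7) now gives

$$\sum_T\frac{(v_T-e\mu_Tz_T\mathbf 1_{T\in\mathcal R})^2}{\mu_T}+e(1-eQ_{\mathcal R})+\frac{\|\Delta\|^2}{\kappa R^2}\le C\delta^3. \tag{11}$$

Since every weight is at most $\frac12$, we have $\mu_{U\cup\{j\}}\le\mu_j$. Also $\mu_j\le e^{-b_A-b}\hat\theta_j/(1-\eta)$ for $j\notin A$. By the definition of a regular index,

$$Q_{\mathcal R}\le(1+\eta)\sum_{j\text{ regular}}\mu_j\le\frac{1+\eta}{1-\eta}\,e^{-b_A}\,be^{-b}\le e^{-1}+C\eta. \tag{12}$$

So all three terms in (11) are $O(\delta^3)$. In particular $Q_{\mathcal R}=e^{-1}+O(\delta^3)$, and (12) forces $b_A\le C\delta^3$ and $|b-1|\le C\delta$. This proves (a).

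The bound on the first term of (11), together with Step 1, also gives

$$\|v\|_{\hat\theta}^2=e+O(\delta),\qquad\langle v,z\rangle=1+O(\delta). \tag{13}$$

*Step 3: only highly correlated singletons matter.* For $\emptyset\ne U\subseteq A$ we have $\mu_{U\cup\{j\}}\le2b_A\mu_j$. Such sets therefore contribute at most $C\delta^3$ to $Q_{\mathcal R}$. By (12),

$$\sum_{j\text{ regular}}\mu_j(1+\eta-z_j^2)\le C\delta^3.$$

The summands are nonnegative. So the regular indices with $|z_j|<1-\delta$ have $\sum\mu_j\le C\delta^2$.

Let $\mathcal J$ consist of the regular $j$ with $|z_j|\ge1-\delta$ and $v_jz_j>0$, viewed as singletons. If $v_jz_j\le0$, then $v_j^2\le(v_j-e\mu_jz_j)^2$. Combining these bounds with (11) gives

$$\sum_{T\notin\mathcal J}v_T^2/\mu_T\le C\delta^2. \tag{14}$$

With (13), this proves (b). By Cauchy–Schwarz it also gives $\sum_{j\in\mathcal J}v_jz_j=1+O(\delta)$. Since $|z_j|=1+O(\delta)$ on $\mathcal J$, we get $\sum_{j\in\mathcal J}|v_j|=1+O(\delta)$.

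Put $w_j^0=g_j$ if $j\in\mathcal J$ and $g_jz_j>0$, and put $w_j^0=0$ otherwise. Then $|w_j^0-\hat f_j|\le|f_j^*|$ on $\mathcal J$, so $\|w^0\|_1=(1+O(\delta))R$. Take $w=Rw^0/\|w^0\|_1$. Part (c) follows from (14), (3) and $N(f^*)=o(R)$. ∎

**Proof of Theorem 1A.** Let $\delta\downarrow0$ in Proposition 2 and use $N(f^*)=o(R)$. ∎

### 5.2 Proof of Theorem 1B

By (10), $g$ is bounded in $L^r$ for every $r<2$. It therefore suffices to show that $\mathbb E\psi(g(X))\to0$, where $\psi(s)=\min(|s|,1)$ and the expectation is over a fresh $X$.

Fix $\gamma\in(0,1)$ and let $\delta$ be a sufficiently small multiple of $\gamma^4$. Take $w$ and $u$ from Proposition 2. By (6) and (10), $\|w\|\le C$.

*Step 1: discretization.* We use Maurey's sampling argument. Let $m=\lceil R^2/\gamma^2\rceil$, so that $Lm\le Cn/\gamma^2$ and $m=o(n)$. Draw $m$ independent indices with probabilities $|w_j|/R$. Let $\tilde w$ be the average of the corresponding coordinate vectors, each multiplied by $R\operatorname{sign}(w_j)$.

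At each $x$, the variable $\langle\tilde w-w,x\rangle$ has second moment at most $\gamma^2$. So some realization satisfies

$$\|\tilde w-w\|^2+\|\mathbf X(\tilde w-w)\|^2/n\le2\gamma^2. \tag{15}$$

It belongs to the set $\mathcal W$ of vectors in $(R/m)\mathbb Z^p$ with $\ell_1$ norm $R$ and Euclidean norm at most $C$. The number of elements of $\mathcal W$ with support size $s\le m$ is at most

$$\binom ps4^m\le(p/n)^s(4en/m)^m=(p/n)^se^{o(n)}. \tag{16}$$

Condition on a noise vector satisfying Lemma 1(1). Then $\mathcal W$ is deterministic. For a fixed $\tilde w\in\mathcal W$ with signs $\varsigma_j$, define two events.

- $\mathcal A$: we have $\varsigma_jz_j\ge1-\delta$ for all $j\in\operatorname{supp}\tilde w$.
- $\mathcal B$: some $u$ with $N(u)\le C\delta R$ satisfies

$$\mathbb E\psi\big(\langle\tilde w,X\rangle+u(X)\big)>\frac1n\sum_i\psi\big(\langle\tilde w,X_i\rangle+u(X_i)-\tau\varepsilon_i\big)+2\gamma. \tag{17}$$

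We show that w.h.p. $\mathcal A\cap\mathcal B$ occurs for no $\tilde w$.

*Step 2: change of measure.* Let $t=\sqrt L/\|\varepsilon\|=\tau/R$. Define a law $\tilde{\mathbb P}$ for the design by

$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\prod_{j\in\operatorname{supp}\tilde w}\ \prod_i\frac{\exp(t\varsigma_j\varepsilon_iX_{ij})}{\cosh(t\varepsilon_i)}.$$

We have $t\langle\varepsilon,\mathbf x_j\rangle=Lz_j$ and $\prod_i\cosh(t\varepsilon_i)\le e^{L/2}$. So on $\mathcal A$ the density is at least $e^{sL(1/2-\delta)}$, where $s=|\operatorname{supp}\tilde w|$. Since $e^{L/2}\ge p/n$,

$$\mathbb P(\mathcal A\cap\mathcal B)\le(n/p)^s\,e^{C\delta n/\gamma^2}\,\tilde{\mathbb P}(\mathcal B). \tag{18}$$

*Step 3: under the new law the linear part reproduces the noise.* The rows remain independent under $\tilde{\mathbb P}$. They can be generated from uniform rows $X_i'$ as follows. Independently for each $j\in\operatorname{supp}\tilde w$, overwrite the $j$th entry by $\varsigma_j\operatorname{sign}(\varepsilon_i)$ with probability $\tanh(t|\varepsilon_i|)$.

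Uniformly in $i$, the variable $\langle\tilde w,X_i-X_i'\rangle$ then has mean $R\tanh(t\varepsilon_i)=\tau\varepsilon_i+o(1)$. Its variance is at most $4t|\varepsilon_i|\|\tilde w\|^2=o(1)$. Moreover,

$$\tilde{\mathbb E}|u(X_i)-u(X_i')|\le2t|\varepsilon_i|N(u)\le C\delta|\varepsilon_i|.$$

Hence, for each $u$, the $\tilde{\mathbb P}$-expectation of the average in (17) is within $C\delta+o(1)$ of the left side.

Let $\zeta$ be a vector of independent random signs. By symmetrization and contraction, the expected supremum over $u$ of the downward deviation of this average is at most

$$\frac{C\delta R}n\,\tilde{\mathbb E}\max_T\frac{|\langle\zeta,\boldsymbol\chi_T\rangle|}{1+|T|}\le C\delta R\sqrt{\frac{\log p}n}\le C\delta.$$

The first inequality is Hoeffding's bound with a union bound over $T$. Since $0\le\psi\le1$, the bounded differences inequality gives $\tilde{\mathbb P}(\mathcal B)\le e^{-2\gamma^2n}$.

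*Step 4: conclusion.* The factors $(p/n)^s$ in (16) and (18) cancel. The union bound over $\mathcal W$ is therefore at most $\exp(o(n)+C\delta n/\gamma^2-2\gamma^2n)$, which tends to zero.

By Proposition 2(c), the vector in (15) satisfies $\mathcal A$. So (17) fails for it. Using (15) on both sides gives

$$\mathbb E\psi(g(X))\le\|\Delta\|/\sqrt n+C\gamma\le C'\gamma,$$

where the last step uses Proposition 2(a) and $\kappa R^2\le Cn$. Since $\gamma$ is arbitrary, the theorem follows. ∎

### 5.3 Proof of Theorem 1C

By Proposition 2(c), (6) and (10),

$$|\operatorname{supp}\hat\theta|\ge\|w\|_1^2/\|w\|^2\ge ck_0.$$

This is the lower bound. We prove the upper bound in three steps.

*Step 1: first-order conditions.* The matrix $K_{\hat\theta}+\kappa I$ is invertible. For $\kappa=0$, note that the labels are almost surely distinct. Interpolation then forces the sample points to be distinct on $\operatorname{supp}\hat\theta$, where the kernel is strictly positive definite.

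So $\hat\theta$ minimizes the locally smooth function $J(\theta)=y^\top(K_\theta+\kappa I)^{-1}y$. Put

$$\alpha=(K_{\hat\theta}+\kappa I)^{-1}y,\qquad a_T=\langle\alpha,\boldsymbol\chi_T\rangle.$$

Then $\hat f_T=\mu_Ta_T$. The identity $(1-2\theta_j)\partial_jK_\theta(x,x')=K_\theta(x,x')(x_jx_j'-1)$ shows that

$$(1-2\hat\theta_j)\,\partial_jJ(\hat\theta)=\|\hat f\|_{\hat\theta}^2-\sum_T\mu_Ta_{T\triangle\{j\}}^2.$$

All weights are below $\frac12$ by Theorem 1A. Hence

$$\sum_T\mu_Ta_{T\triangle\{j\}}^2\le\|\hat f\|_{\hat\theta}^2,\quad\text{with equality if }\hat\theta_j>0. \tag{19}$$

Theorem 1A also gives $\mu_\emptyset\to1/e$. Keeping only the term $T=\emptyset$, we get

$$\max_j|a_j|\le(e+o(1))R. \tag{20}$$

*Step 2: the dual variable is close to a multiple of the noise.* We claim that

$$\alpha=\frac{e\tau}L\varepsilon+\alpha'+\alpha'',\qquad\|\alpha'\|_1=o(R),\qquad(L+\kappa)\|\alpha''\|^2=o(R^2). \tag{21}$$

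For $\kappa>0$, the vector $\kappa\alpha$ is the residual, so

$$\alpha=\frac{e\tau}L\varepsilon+\frac\Delta\kappa. \tag{22}$$

If $\kappa/L$ is bounded below, (21) follows from Proposition 2(a). Passing to subsequences, we may therefore assume $\kappa=o(L)$. Then $L\sim L_0$, $n\asymp LR^2$ and $\|\Delta\|=o(\sqrt LR)$.

We first bound $\langle\alpha,\varepsilon\rangle$ from below. Take $w,u$ from Proposition 2, so that $\tau\varepsilon=\mathbf Xw+\mathbf u+\Delta$. By Theorem 1B and (6), $\|w\|=o(1)$. Lemma 1(3) and Proposition 2(c) give

$$\|\mathbf Xw\|\le(1+2\delta)\sqrt LR,\qquad\langle\tau\varepsilon,\mathbf Xw\rangle\ge(1-\delta)LR^2.$$

Since $\|\tau\varepsilon\|=\sqrt LR$, it follows that $\|\mathbf Xw-\tau\varepsilon\|\le C\sqrt{\delta L}R$. Thus $\|\mathbf u\|\le C\sqrt{\delta L}R$, and also $\|\mathbf u\|_\infty\le C\delta R$. We now pair each of the three terms with $\alpha$.

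- By Lemma 5(2) with parameter $\frac14$ and by (20), $|\langle\alpha,\mathbf u\rangle|\le C\sqrt\delta R^2$.
- By (22), $\langle\alpha,\Delta\rangle\ge-o(R^2)$. This term is zero when $\kappa=0$.
- Since $\sum_j|w_j-\hat f_j|\le C\delta R$, Proposition 2(b) and (20) give $\langle\alpha,\mathbf Xw\rangle\ge(e-C\delta)R^2$.

Let $\xi_0=\tau\varepsilon/R$, so that $\|\xi_0\|=\sqrt L$ and $\|\xi_0\|_\infty=o(1)$. Since $\delta$ is arbitrary,

$$\langle\alpha,\xi_0\rangle\ge(e-o(1))R. \tag{23}$$

Now take any $\xi$ with $\|\xi\|_\infty\le1$ and $\|\xi\|\le\sqrt L$, and fix a small $s>0$. After rescaling to length $\sqrt{(1-4s^2)L_0}$, the vector $\xi_0+s\xi$ lies in $\mathcal C(2s,L_0)$. By Lemma 5(2) and (20),

$$\langle\alpha,\xi_0+s\xi\rangle\le\frac{(e+o(1))R\,\|\xi_0+s\xi\|}{\sqrt{(1-4s^2)L_0}}\le eR\Big(1+\frac{s\langle\xi_0,\xi\rangle}L+Cs^2\Big).$$

Subtract (23), divide by $s$, and let $s\downarrow0$. This gives $\langle\alpha-\frac{e\tau}L\varepsilon,\xi\rangle\le o(R)$ uniformly over such $\xi$. The support function of the intersection of the two balls is the infimal convolution of $\|\cdot\|_1$ and $\sqrt L\|\cdot\|$. This proves (21).

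*Step 3: counting.* Fix $\delta\in(0,1)$. Let $B$ be the set of indices with $\hat\theta_j>0$ and $|z_j|<1-\delta$. Suppose that $m=|B|\ge k$.

Draw $j$ uniformly from $B$ and, independently, $T\sim\mu$. By (19) and Theorem 1A, $\mathbb Ea_{T\triangle\{j\}}^2=(e+o(1))R^2$. Insert (21) into $a_{T\triangle\{j\}}$. The first term gives $eRz_{T\triangle\{j\}}$, and $\alpha'$ contributes $o(R)$. By Lemma 1(3), the contribution of $\alpha''$ has mean square at most

$$\frac1m\|\mathbf X_B\|_{\rm op}^2\|\alpha''\|^2\le C(L+n/m)\|\alpha''\|^2=o(R^2).$$

Therefore

$$\mathbb Ez_{T\triangle\{j\}}^2=e^{-1}+o(1). \tag{24}$$

We bound the same expectation directly.

- The event $T=\emptyset$ contributes at most $(1-\delta)^2e^{-1}+o(1)$.
- The event $j\in T$ contributes at most $C/m$, by Lemma 1(2).
- For the rest, let $\theta'=\hat\theta+\mathbf 1_B/m$, with law $\mu'$. Each set $V$ arises as $T\cup\{j\}$, $j\notin T$, with probability at most $\prod_{l\in V}\theta_l'\le C\mu_V'$. So the contribution is at most $C\sum_{|V|\ge2}\mu_V'z_V^2$. This is $o(1)$ by Lemma 2(2), because $\|\theta'\|_1\le3$ and $\|\theta'\|_\infty\to0$.

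These bounds contradict (24), so $|B|<k$. By Lemma 1(2), $|\operatorname{supp}\hat\theta|\le k(1+e^{2\delta L})$. For small $\delta$ this is at most $kp^\eta$. ∎

## 6 Statistical Implications

### 6.1 Feature selection from the interpolant

Let $X^{\oplus j}$ be $X$ with its $j$th sign flipped, and define the sensitivity $I_j(f)=\mathbb E|f(X)-f(X^{\oplus j})|$. Then

$$\max_j|I_j(\hat f)-I_j(f^*)|\le2\|\hat f-f^*\|_{L^1}.$$

Also $I_j(\hat f)=0$ whenever $\hat\beta_j=0$. Theorem 1B therefore has the following consequence.

**Corollary 1.** *Under Assumption 1, let $f^*$ be a fixed function that depends on exactly the features in $S$, and let $0\le\lambda=o(\sqrt{\log p/n})$. With high probability, $S\subseteq\operatorname{supp}\hat\beta$. The sensitivities $I_j(\hat f)$ are bounded away from zero on $S$ and tend to zero uniformly off $S$.*

### 6.2 How many features can the interpolant learn?

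**Theorem 2.** *Under Assumption 1, let $\lambda=0$, fix $\eta\in(0,1)$, and put*

$$s^*=\frac{\log(n/\log p)}{\log\log n}.$$

1. *If $|f^*|\le1$ and $f^*$ depends on at most $(1-\eta)s^*$ features, then $\|\hat f-f^*\|_{L^1}=o(1)$ w.h.p.*
2. *If $f^*=\chi_S$ with $|S|\ge(1+\eta)s^*$, then $\|\hat f-f^*\|_{L^1}\ge1-o(1)$ w.h.p.*

*Proof.* For the first part, give each of the $s$ relevant features the weight $\theta_j^*=1/\log n$. Then $\|\theta^*\|_1\to0$ and

$$\|f^*\|_{\theta^*}^2\le(\log n)^s\le(n/\log p)^{1-\eta}.$$

So Assumption 2 holds, and Theorem 1B applies.

For the second part, apply Lemma 5(2) to a multiple of $y$ and choose weights as in Proposition 1. This gives a linear interpolant of squared norm at most $Cn/L$. Hence $\|\hat f\|_{\hat\theta}^2\le Cn/L$. By Lemma 1 and Cauchy–Schwarz,

$$(1-o(1))\|\varepsilon\|^4\le\langle\varepsilon,y\rangle^2\le\|\hat f\|_{\hat\theta}^2\,\|\varepsilon\|^2L\sum_T\mu_Tz_T^2.$$

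So $\sum_T\mu_Tz_T^2\ge c$, and Lemma 2(1) gives $\|\hat\theta\|_1\le C$.

With $s=|S|$, the arithmetic–geometric mean inequality gives $\mu_S\le(C/s)^s$. Since $\log s^*\sim\log\log n$, this is at most $(n/\log p)^{-1-\eta/2}$. Thus $\hat f_S^2\le\mu_S\|\hat f\|_{\hat\theta}^2\to0$. Finally, $\|\hat f-f^*\|_{L^1}\ge|\hat f_S-1|$. ∎

### 6.3 The rest of the ridge path

The next proposition shows that the range of $\lambda$ in Theorem 1C ends at the right scale. Its proof is a finite-sample version of the self-penalization argument of Jordan, Liu and Ruan (2021).

**Proposition 3.** *Under Assumption 1, let $f^*\ne0$ be a fixed function that depends on exactly the features in $S$. Suppose $\lambda\to0$ and $\lambda\ge c_1\sqrt{\log p/n}$ for a fixed $c_1>0$. Then w.h.p. $\|\hat f-f^*\|_{L^r}=o(1)$ for each $r\in[1,2)$. If $c_1$ is large enough, then also $\operatorname{supp}\hat\beta=S$ w.h.p.*

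*Proof.* Constants here may depend on $f^*$ and on $\min(c_1,1)$. Compare the minimizer with $f^*$ at the weights $\frac12\mathbf 1_S$. By Lemma 2(1),

$$\kappa\|\hat f\|_{\hat\theta}^2+\|\mathbf g\|^2\le C\kappa+2\langle\varepsilon,\mathbf g\rangle\le C\kappa+C\sqrt{n\log p}\,(1+\|\hat f\|_{\hat\theta}).$$

So $\|\hat f\|_{\hat\theta}\le C$ and $\|\mathbf g\|^2=o(n)$. The kernel matrix has nonnegative entries, so

$$cn\le\langle\mathbf f^*,\hat{\mathbf f}\rangle\le C(\mathbf 1^\top K_{\hat\theta}\mathbf 1)^{1/2}.$$

Lemma 2(1) gives $\|\hat\theta\|_1\le C$. Consistency now follows from (3) and Lemma 4. In turn, $\mu_T\ge c$ whenever $f_T^*\ne0$, and hence $\hat\theta_j\ge c$ on $S$.

Let $\theta^0$ be $\hat\theta$ with its entries outside $S$ set to zero, and let $f^0$ be the ridge fit at $\theta^0$. Since $\|f^*\|_{\theta^0}\le C$, the same argument shows that $f^0$ is consistent. In particular $\|f^0\|_{\theta^0}\ge c$.

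Put $\alpha=(y-\mathbf f^0)/\kappa$. The vector $\kappa\alpha$ is $\varepsilon$ plus a bounded combination of the $\boldsymbol\chi_U$ with $U\subseteq S$. Sub-Gaussian tail bounds and a union bound give, w.h.p.,

$$\langle\alpha,\boldsymbol\chi_T\rangle^2\le C|T\setminus S|\,n\log p/\kappa^2\le C|T\setminus S|/c_1^2\qquad\text{for all }T\not\subseteq S.$$

Let $b=\sum_{j\notin S}\hat\theta_j$. The inequality $J(\theta)\ge2\langle\alpha,y\rangle-\alpha^\top(K_\theta+\kappa I)\alpha$ holds for all $\theta$, with equality at $\theta^0$. Therefore

$$0\ge J(\hat\theta)-J(\theta^0)\ge(1-e^{-b})\|f^0\|_{\theta^0}^2-Cb/c_1^2.$$

Since $b\le C$, a large enough $c_1$ forces $b=0$. ∎

Combining Theorem 1B with Proposition 3 along subsequences, a fixed nonzero signal is estimated consistently for *every* sequence $\lambda\to0$. There is no lower limit on the ridge.

## 7 Discussion

We have shown that self-penalization survives the removal of the ridge. A ridge of order $\sqrt{\log p/n}$ is needed to remove every noise variable. It is not needed for consistency, nor for setting all but a vanishing fraction of the weights to zero.

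The closest work is that of Jordan, Liu and Ruan (2021), who treat gradient flow and general bounded designs in fixed dimension. Ruan, Liu and Jordan (2021) study stationary points in high dimension with explicit $\ell_1$ control of $\beta$. Chen, Li, Liu and Ruan (2023) prove exact low rank for learned linear maps at a fixed positive ridge. Ruan, Liu and Jordan (2025) analyze the population landscape. Darges and Weidensager (2026) choose the weights of a product kernel by minimizing the interpolation norm, as in (2), but for noise-free data. The identity relating adaptive quadratic penalties to $\ell_1$ penalties is classical (Grandvalet, 1998). It assumes a linear model and a prescribed budget for the weights, whereas in Theorem 1A both the linearity and the budget are conclusions.

Theorem 1B is also a result on benign overfitting. Liang and Rakhlin (2020) and Haas et al. (2023) study interpolation with kernels chosen independently of the labels. For linear models, Koehler et al. (2021) analyze basis pursuit by Gaussian comparison. Wang, Donhauser and Yang (2022) obtain its sharp error $\sigma^2/\log(p/n)$ for isotropic Gaussian features. Further results for linear interpolation in a fixed norm appear in Kur and Pathak (2026), Barzilai and Shamir (2026) and Adamczak et al. (2026). Problem (2) differs in that the norm is learned, the problem is nonconvex, and the signal is nonlinear. We know of no earlier consistency theorem for it with noisy labels and $p\gg n$.

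Several questions remain. The proofs use independent binary features, and they concern global minimizers. At $\lambda=0$ they give no rate of convergence and no bound on the untruncated $L^2$ error, although the analogy with basis pursuit suggests a squared error of order $1/\log(p/n)$. We have also not shown that the relevant features receive the largest weights, only that they have the largest sensitivities.

## Appendix A: Deferred Technical Proofs

### A.1 Proof of Lemma 1

Part 1 is standard. The first claim of part 2 follows from a sub-Gaussian tail bound and a union bound, since there are at most $p^m$ sets of size $m$. For the second claim, Hoeffding's inequality bounds the expected count by $2pe^{-(1-\delta)^2L/2}\le2ke^{\delta L}$. Now apply Markov's inequality.

For part 3, fix a unit vector $\xi$ and let $W_j=(|\langle\xi,\mathbf x_j\rangle|-\sqrt L)_+^2$. Then $\mathbb P(W_j>s)\le2(n/p)e^{-s/2}$, so

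$$\mathbb E\exp\Big(\tfrac14\sum_jW_j\Big)\le(1+2n/p)^p\le e^{2n}.$$

Hence w.h.p. $\sum_jW_j\le C_\delta^2n$ for all $\xi$ in a $\delta$-net of the sphere. Each such $\xi$ satisfies $\langle\xi,\mathbf Xw\rangle\le\sqrt L\|w\|_1+C_\delta\sqrt n\|w\|$. The maximum over the net is at least $(1-\delta)\|\mathbf Xw\|$. ∎

### A.2 Proof of Lemma 2

*Step 1: averages of monomials.* A *configuration* is a set $T$ together with disjoint nonempty sets $D_1,\dots,D_d$. Its size is $m=|T|+\sum_l|D_l|$, and we put $t=5(1+m)\log p$. There are at most $p^{3m}$ configurations of size $m$.

The signs $(\chi_{D_l}(X_i))_l$ place the sample points independently and uniformly into $2^d$ cells $\omega$, with sizes $n_\omega$. Write $D_I=\bigcup_{l\in I}D_l$. For every $\xi\in\mathbb R^n$, Parseval's identity gives

$$2^{-d}\sum_{I\subseteq[d]}\langle\xi,\boldsymbol\chi_{T\triangle D_I}\rangle^2=\sum_\omega\Big(\sum_{i\in\omega}\xi_i\chi_T(X_i)\Big)^2. \tag{25}$$

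Each of the following bounds fails with probability at most $e^{-t}$.

- (i) $n_{\max}:=\max_\omega n_\omega\le C(n2^{-d}+t)$. This is Chernoff's bound with a union bound over the cells.
- (ii) For $\xi=\varepsilon$, the right side of (25) is at most $C(n+tn_{\max})$. Given the design, the cell sums $Z_\omega$ are independent and sub-Gaussian. By Jensen's inequality, $\mathbb E\exp(Z_\omega^2/(Cn_{\max}))\le\exp(n_\omega/n_{\max})$. Multiply over the cells and apply Markov's inequality.
- (iii) $\sum_\omega n_\omega(n_\omega-1)\le2t^2+3n^42^{-d}$. This is trivial if $2^d<3n^2$. Otherwise, the probability that at least $\ell$ points land in a cell occupied by an earlier point is at most $(n^22^{-d})^\ell\le e^{-\ell}$. Take $\ell=\lceil t\rceil$.

So w.h.p. all three hold for all configurations. Since $\log^2p\le\sqrt n$, bounds (i) and (ii) give

$$2^{-d}\sum_Iz_{T\triangle D_I}^2\le C(1+m)2^{-d}+\frac CL\Big(1+\frac{(1+m)^2}{\sqrt n}\Big). \tag{26}$$

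Take $T=\emptyset$ and let the $D_l$ be the singletons of a set $B$. This gives

$$\sum_{V\subseteq B}z_V^2\le C(1+|B|)+C\,8^{|B|}/L. \tag{27}$$

*Step 2: part 1.* Let $b=\|\theta\|_1$. Since $\theta_j\le\frac12$, there are $\lfloor2b/3\rfloor$ disjoint groups of coordinates, each of total weight at least one. Draw $T,T'$ independently from $\mu$. Let $D_1,\dots,D_d$ be the nonempty intersections of $T\triangle T'$ with the groups.

Each intersection is empty with probability at most $1/e$, independently of the others. Hence

$$\mathbb E4^{-d}\le Ce^{-cb},\qquad\mathbb E(1+m)^2\le C(1+b)^2.$$

Replacing $T$ by $T'$ on any fixed collection of groups preserves the law $\mu$. Averaging over all collections shows that $\xi^\top K_\theta\xi$ is the expectation of (25).

Suppose first that $b\le\log^2n+1$. Then (26) and Cauchy–Schwarz give the bound on $\sum_T\mu_Tz_T^2$. The other bound follows from $\mathbf 1^\top K_\theta\mathbf 1\le n\,\mathbb En_{\max}$ and (i).

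For larger $b$, set weights to zero until their sum lies in $[\log^2n,\log^2n+1]$. This can only increase the entries of $K_\theta$, which are nonnegative. Apply (25) with $\xi=\mathbf 1$ and (iii) to the reduced weights. The off-diagonal entries of $K_\theta$ therefore sum to at most

$$\mathbb E[2t^2+3n^42^{-d}]\le C\sqrt n\log^4n.$$

By Lemma 1(1), both $\varepsilon^\top K_\theta\varepsilon$ and $\mathbf 1^\top K_\theta\mathbf 1$ are at most $Cn$. So both quantities in part 1 are $o(1)$.

*Step 3: part 2.* Each set in the sum is a disjoint union $U\cup\{j,l\}$ with $j,l\notin A$. Its probability is at most $4\mu_U\theta_j\theta_l$.

Draw $U\sim\mu$. Independently, let $B$ contain each $j\notin A$ with probability $\theta_j/\eta$. By (27), the sum is at most

$$4\eta^2\,\mathbb E\sum_{V\subseteq U\cup B}z_V^2\le C\eta^2(1+b_0+b_0/\eta)+Ce^{7b_0(1+1/\eta)}/L.$$

For large $n$ this is at most $Cb_0\eta$. ∎

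### A.3 Proof of Lemma 3

Partition the sample into $2^{|A|}$ cells $\omega$ according to the features in $A$. By Lemma 1(1), Hoeffding's inequality and a union bound, w.h.p. every cell of every $A$ satisfies

$$\sum_{i\in\omega}\varepsilon_i^2=(1+o(1))2^{-|A|}\|\varepsilon\|^2.$$

By (25), the left side of (5) then equals $(1+o(1))L^{-1}\sum_\omega G_{\omega j}^2$, where

$$G_{\omega j}=\sum_{i\in\omega}\varepsilon_iX_{ij}\Big/\Big(\sum_{i\in\omega}\varepsilon_i^2\Big)^{1/2}.$$

Given the noise and the columns in $A$, these are independent normalized Rademacher sums. So $\mathbb Ee^{sG_{\omega j}^2/2}\le(1-s)^{-1/2}$ for $0<s<1$. Choose $s$ with $s(1+\eta)>1+\eta/2$. Then each $j$ exceeds the threshold with probability at most $C_{D,\eta}(k/p)e^{-\eta L/4}$.

By Chernoff's inequality and a union bound over $A$, the number of such $j$ is w.h.p. at most $C_{D,\eta}(ke^{-\eta L/4}+\log p)$. This is $o(k_0)$, because $k\le Lk_0$ and $\log p=o(k_0)$. ∎

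### A.4 Proof of Lemma 4

We adapt the margin argument of Schapire et al. (1998). Scale so that $N(g)=1$, and put $\rho=(\|\mathbf g\|+\sqrt{\log p})/\sqrt n$.

Let $\tilde g$ be the average of $m$ independent draws. Each draw equals $\operatorname{sign}(g_T)\chi_T$ with probability $|g_T|$ and is zero otherwise. Define the length $\ell$ of the list of draws to be $m$ plus the sum of their degrees. Then $\mathbb E\ell\le2m$.

Lists of length $\ell$ generate at most $p^{C\ell}$ events of the form $E=\{|\tilde g|>\gamma\}$. Let $P$ and $P_n$ be the population and empirical laws of $X$. By Chernoff's inequality and a union bound, w.h.p. all these events satisfy

$$P(E)\le2P_n(E)+C\ell\log p/n.$$

This statement does not depend on $g$.

At each $x$, we have $|\tilde g(x)-g(x)|>\gamma$ with probability at most $2e^{-m\gamma^2/2}$. Averaging over the draws gives

$$P(|g|>3\gamma)\le2P_n(|g|>\gamma)+6e^{-m\gamma^2/2}+Cm\log p/n.$$

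For $s\ge e$ with $\gamma=s\rho\le1$, take $m=\lceil4\gamma^{-2}\log s\rceil$. This yields

$$P(|g|>3s\rho)\le Cs^{-2}\log s.$$

If $s\rho>1$, the left side is zero because $|g|\le1$. Integrating this tail proves the lemma. ∎

### A.5 Proof of Lemma 5

The use of half-space probabilities to study this polytope goes back to Dyer, Füredi and McDiarmid (1992). Litvak et al. (2005) prove an inclusion of this shape up to a constant, and Hayakawa, Lyons and Oberhauser (2023) treat general distributions. We need the sharp constant, so we give a proof.

Let $\xi\in\mathcal C(\delta,\Lambda)$ lie in the half-space $H$, and let $P_\xi$ be the product law on $\{\pm1\}^n$ with mean $\xi$. Under $P_\xi$, any centered linear form $Z$ satisfies $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. By Hölder's inequality $P_\xi(Z\ge0)\ge c$. Hence $P_\xi(H)\ge c$.

The log-density of $P_\xi$ with respect to the uniform law is $\sum_i\log(1+\xi_ix_i)$. Under $P_\xi$, its mean is at most $(1+\delta^2/4)\|\xi\|^2/2$ and its variance is at most $C\Lambda$. By Chebyshev's inequality, it is at most $(1-\delta^2/2)\Lambda/2$ except with probability $c/2$. The uniform probability of $H$ is therefore at least $(c/2)e^{-(1-\delta^2/2)\Lambda/2}$. This proves part 1.

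For part 2 we use the net theorem of Blumer et al. (1989). For a class of VC dimension $V$, an i.i.d. sample of size $m$ meets every set of probability at least $CV\log m/m$, except with probability $e^{-V}$. Closed half-spaces in $\mathbb R^n$ have $V=n+1$.

Split the columns into $\lfloor\log n\rfloor$ batches of nearly equal size. With high probability, each batch meets every closed half-space of probability at least

$$Cn\log p\log n/p=e^{-(1-o(1))L_0/2}.$$

By part 1, this includes every closed half-space that meets $\mathcal C(\delta,L_0)$. By the separation theorem, the convex hull of each batch contains $\mathcal C(\delta,L_0)$. Averaging one representation from each batch gives the required $w$. ∎
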